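# Negative Curvature in $L^p$ at the Lanczos Rate and the Complexity of Second-Order Points Subject to Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order convergence of trust-region methods in $L^p$ rests on minimizing an indefinite quadratic form over an $L^p$ ball, which is NP-hard for $p>2$. We show that, up to logarithms, this problem can be solved approximately with as few matrix–vector products as an eigenvalue problem. For a form of norm at most $L$ in $n$ variables, a randomized algorithm uses $\sqrt{L/\varepsilon}$ products, times a polylogarithmic factor. With high probability it either certifies that the curvature is at least $-\varepsilon$ or attains a mesh-independent fraction of the most negative curvature. For fixed $2<p<\infty$ this fraction can be brought arbitrarily close to the NP-hardness threshold. For $p=\infty$ it is of order $1/\log(2L/\varepsilon)$. The number of products is optimal up to logarithms. For bound-constrained problems whose Hessian is bounded and Lipschitz continuous in $L^\infty$, we obtain approximate second-order points with $\varepsilon^{-7/4}$ Hessian products, again up to logarithms. This holds on every mesh, and in function space under an approximation assumption on the Hessian.

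**Key words.** Bound constraints, trust-region methods, negative curvature, $L^p$ Grothendieck problem, Stein's identity, mesh independence.

**AMS subject classifications.** 49M37, 65K05, 68W20, 90C26, 90C48

## 1. Introduction

We study the cost of computing points that nearly satisfy the second-order necessary conditions for

$$
\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u\in L^\infty(\Omega): 0\le u\le 1\}.
$$

Here $(\Omega,\mu)$ is a finite measure space. A finite set $\Omega$ represents a mesh. Bounds $a,b\in L^\infty$ with $b-a$ bounded away from zero reduce to this form by an affine substitution.

Ulbrich, Ulbrich, and Heinkenschloss [25] carried the interior trust-region method of Coleman and Li [7] over to objectives that are smooth only in $L^p$, $2\le p\le\infty$. This generality is needed because integral functionals that are not quadratic in $u$ typically fail to be twice differentiable in $L^2$. Their aim was a theory that survives mesh refinement. Their second-order theorem, however, assumes steps that realize a fixed fraction of the optimal decrease of an indefinite model in an $L^p$ trust region. It gives neither a way to compute such steps nor a rate.

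For $p=2$, the randomized Lanczos method detects curvature $-\varepsilon$ in a matrix of norm $L$ with $O(\sqrt{L/\varepsilon}\,\log n)$ products [15]. This rate underlies the $\varepsilon^{-7/4}$ bounds for second-order points in [1], [5], and the methods for bound constraints in [21], [26]. For unconstrained gradient methods the exponent $7/4$ is optimal already for first-order points [27], [28]. These results use Euclidean smoothness constants, which for (P) may grow like a power of the number of cells. The Banach space bounds of [10] concern first-order points and count evaluations of entire derivatives.

For $p>2$, the search for negative curvature is the $L^p$ Grothendieck problem. Let $\gamma_p$ be the $L^p$ norm of a standard normal variable. For finite $p$, convex programming on the full matrix attains the fraction $\gamma_p^{-2}$ of the optimum, and any larger fraction is NP-hard to attain. See Kindler, Naor, Schechtman [14] and Guruswami, Raghavendra, Saket, Wu [11]. For $p=\infty$, Charikar and Wirth [6] round a semidefinite relaxation. That relaxation can be solved to additive error $\varepsilon\sum|H_{ij}|$ in nearly linear time, with a factor $\varepsilon^{-3.5}$ [16]. Much faster methods exist for a related problem on graph Laplacians [22], but they use the graph structure.

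We prove three results.

1. For every fixed $p\in[2,\infty]$, negative curvature can be found with high probability at the Lanczos rate, up to logarithms. For finite $p$, any fixed fraction below $\gamma_p^{-2}$ is attained. For $p=\infty$ the fraction is of order $1/\log(2L/\varepsilon)$ (Theorem 6.2). To our knowledge, this rate was not known for any $p>2$.
2. No randomized algorithm improves the rate by more than logarithmic factors (Theorem 6.4).
3. Suppose the Hessian of $f$ is bounded and Lipschitz continuous in $L^\infty$. Then $\varepsilon^{-7/4}$ products, up to logarithms, give with high probability a point with first-order residual $O(\varepsilon)$. Its $L^\infty$ curvature is at least $-O(\sqrt\varepsilon\log(1/\varepsilon))$ away from the bounds (Theorem 7.2). On a mesh, the number of cells enters only through logarithms. In function space we also need assumption (A2) below.

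The main new tool is Lemma 3.1. We solve a convex problem with a Gaussian right-hand side and read a diagonal matrix off its solution. Although this matrix is fitted to one sample, Stein's identity [24] shows that, in expectation, it corrects the curvature for the whole distribution of samples.

The remaining tools are known. We use matrix multiplicative weights [2], a gradual improvement of diagonal scalings in the spirit of [12], and the roundings of [6], [14]. Our first-order trial step adapts the online-to-nonconvex conversion of [8], [23], using the extragradient method [19].

We write $1/p+1/p'=1$ and $\|H\|_{p,p'}=\sup\{\langle s,Hv\rangle:\|s\|_p,\|v\|_p\le1\}$. The Euclidean and Frobenius norms are $|\cdot|$, and $|S|_N^2=\langle S,NS\rangle$. The semidefinite order is $\preceq$, the gradient of $f$ is $g$, and $\chi_E$ is the indicator function of $E$. The symbol poly denotes a polynomial with absolute coefficients.

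Section 2 fixes the setting, and § 3 introduces the optimality measures and the key lemma. The algorithms are stated in § 4. They are analyzed in §§ 5–7, and two proofs are deferred to the appendix.

## 2. Review of the subproblem and problem setting

Condition (33) of [25] asks for a fixed fraction of the optimal decrease of a quadratic model on the intersection of the box with a weighted $L^p$ ball. At a vertex of the box this minimization contains the test for copositivity, which is intractable [18]. We do not solve that one-sided problem. The second-order condition (O3) of [25] involves only directions that vanish on the active set, and for these a symmetric trust region suffices.

On a mesh, a diagonal change of variables absorbs the cell volumes, the weights, and the radius. The quantity to be approximated is then

$$
\lambda_p(H)=\max\{-\langle s,Hs\rangle: s\in\mathbb R^n,\ \|s\|_p\le1\}
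$$

for a symmetric matrix $H$.

Eigenvectors do not approximate it. Take $H=-2e_1e_1^T-vv^T$ with $v=(0,1,\dots,1)^T/\sqrt{n-1}$. The lowest eigenvector $e_1$ gives the value $2$, whereas $v/\|v\|_p$ gives $(n-1)^{1-2/p}$.

We access $H$ only through products with vectors, and we count these products. Arithmetic, Gaussian sampling, and the solution of monotone scalar equations are regarded as exact. Linear systems and convex problems that involve $H$ are solved iteratively, and their cost is counted.

For (P) we fix an integer $l\ge2$ and the radius $\Delta=l^{-2}$. Only the results on (P) use the following assumptions.

**(A1)** The function $f$ is twice continuously differentiable on an $L^\infty$ neighborhood of $\mathcal B$. There is a known $\Lambda>0$ such that, for $u,v\in\mathcal B$, we have $g(u)\in L^1$, $\nabla^2f(u)\in\mathcal L(L^\infty,L^1)$, and

$$
\|\nabla^2f(u)\|_{\infty,1}\le\Lambda,\qquad \|\nabla^2f(u)-\nabla^2f(v)\|_{\infty,1}\le\Lambda\|u-v\|_\infty .
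$$

**(A2)** At each $u\in\mathcal B$ we are given a partition of $\Omega$ into at most $n$ cells $C_i$ of positive measure, with averaging operator $P$. We are also given a cellwise constant $c\ge0$ with $\|c\|_1\le\Lambda$, and we can multiply by a symmetric operator

$$
B=c+PKP\qquad\text{with}\qquad \|B-\nabla^2f(u)\|_{\infty,1}\le\Lambda\Delta .
$$

The analogue of (A1) in any $L^p$, $p\ge2$, implies (A1). On a mesh, (A2) is no restriction: take $P=I$, $c=0$, and $K=\nabla^2f(u)$.

For an example in function space, let $\Omega\subset\mathbb R^d$ be bounded and $f(u)=\int\phi(x,u(x))\,dx+F(u)$. Suppose that $\phi_{uu}$ is known, nonnegative, and bounded. Suppose also that $K=\nabla^2F(u)$ maps $L^\infty$ into a Hölder space $C^{0,\vartheta}$, with a bound uniform in $u$. By symmetry of $K$, cells of diameter $h$ give $\|K-PKP\|_{\infty,1}=O(h^\vartheta)$. Refining these cells by level sets of $\phi_{uu}$ yields (A2) with $n=O(\Delta^{-1-d/\vartheta})$, so that $\log n=O(\log(1/\Delta))$.

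## 3. Optimality conditions and diagonal certificates

### 3.1. Approximate necessary conditions

Put $I_\rho(u)=\{x:\rho\le u(x)\le1-\rho\}$ and

$$
\operatorname{gap}(u)=\max_{v\in\mathcal B}\langle u-v,g(u)\rangle,
$$

$$
\operatorname{curv}_\rho(u)=\sup\{-\langle h,\nabla^2f(u)h\rangle:\ \|h\|_\infty\le1,\ h=0\text{ outside }I_\rho(u)\}.
$$

The gap equals $\|d_{\rm I}(u)g(u)\|_1$, where $d_{\rm I}$ is the Coleman–Li scaling of [25]. It vanishes exactly at first-order points. The second quantity measures the violation of (O3).

### 3.2. Certificates

A *certificate* for $H$ is a diagonal matrix $N\succeq0$ with $H+N\succeq0$. It proves that

$$
\lambda_p(H)\le\|N\|_{p,p'} .
$$

The right side is the $\ell^{p/(p-2)}$ norm of the diagonal of $N$. For $p=\infty$ it is $\operatorname{tr}N$.

Fix $2\le q<\infty$, $0<\theta\le1/40$, and $m=\lceil q/\theta\rceil$. For a nonzero $S\in\mathbb R^{n\times m}$ with rows $S_i$, let

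$$
\|S\|_q=\Big(\sum_i|S_i|^q\Big)^{1/q},\qquad r_i(S)=|S_i|/\|S\|_q .
$$

We use the convention $0^0=1$. Suppose we are given $\sigma>0$, $\kappa\ge1$, and a diagonal $N\succ0$ with

$$
-N\preceq H\preceq\kappa N. \tag{1}
$$

For diagonal $D\succeq0$ define

$$
A=H+2N,\qquad G(D)=N^{1/2}(A+D)^{-1}N^{1/2},\qquad Q(S)=\langle S,HS\rangle+\sigma\|S\|_q^2 .
$$

Then $0\prec G(D)\preceq I$. Inversion is convex and decreasing for the semidefinite order on positive definite matrices [3], so $G$ has both properties. Moreover, $D$ is a certificate if and only if $G(D)\preceq\frac12I$.

### 3.3. A certificate from one sample

For $\Xi\in\mathbb R^{n\times m}$, let $S(\Xi)$ solve the strongly convex problem

$$
\min_S\ \tfrac12\langle S,AS\rangle+\tfrac\sigma2\|S\|_q^2-\langle N^{1/2}\Xi,S\rangle . \tag{2}
$$

If $\Xi\ne0$, then $S=S(\Xi)$ is nonzero and

$$
\big(A+\sigma\operatorname{diag}(r_i(S)^{q-2})\big)S=N^{1/2}\Xi. \tag{3}
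$$

Since $A\succeq N$, the map $\Xi\mapsto N^{1/2}S(\Xi)$ is 1-Lipschitz. Set

$$
D(S)=\sigma(1+\theta)\operatorname{diag}(r_i(S)^{q-2}).
$$

**LEMMA 3.1.** *Assume (1). Let $Y\succ0$ be fixed, let $Z\in\mathbb R^{n\times m}$ have independent standard normal entries, and put $\Xi=YZ$ and $S=S(\Xi)$. Then*

$$
m\,\mathbb E\operatorname{tr}\big(Y^2G(D(S))\big)\le\mathbb E\,\langle N^{1/2}\Xi,S\rangle .
$$

*Proof.* The function $\Psi=\frac12\|\cdot\|_q^2$ is twice continuously differentiable away from zero. Write $\hat S_i=S_i/|S_i|$, with $\hat S_i=0$ for a zero row. Then

$$
\nabla^2\Psi(S)[U,U]=\sum_ir_i^{q-2}\big(|U_i|^2+(q-2)\langle\hat S_i,U_i\rangle^2\big)-(q-2)\Big(\sum_ir_i^{q-1}\langle\hat S_i,U_i\rangle\Big)^2 .
$$

Let $\mathcal M\succ0$ be the Hessian of the objective in (2) at $S$. Divide it into $n\times n$ blocks according to the columns of $S$. Dropping the last square gives

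$$
\mathcal M_{jj}\preceq A+\sigma\operatorname{diag}\big(r_i^{q-2}(1+(q-2)\hat S_{ij}^2)\big).
$$

Since $\sum_j\hat S_{ij}^2\le1$ and $(q-2)/m\le\theta$, the mean of these blocks is at most $A+D(S)$. The Schur complement formula and convexity of inversion therefore give

$$
\frac1m\sum_j(\mathcal M^{-1})_{jj}\succeq\frac1m\sum_j(\mathcal M_{jj})^{-1}\succeq(A+D(S))^{-1}. \tag{4}
$$

Stein's identity [24] states that $\mathbb E\langle Z,F(Z)\rangle=\mathbb E\operatorname{div}F(Z)$ for every Lipschitz map $F$. Take $F(Z)=YN^{1/2}S(YZ)$, so that $\langle Z,F(Z)\rangle=\langle N^{1/2}\Xi,S\rangle$. For $Z\ne0$ the inverse function theorem yields

$$
\operatorname{div}F(Z)=\sum_j\operatorname{tr}\big(YN^{1/2}(\mathcal M^{-1})_{jj}N^{1/2}Y\big).
$$

By (4), this is at least $m\operatorname{tr}(Y^2G(D(S)))$. □

The right side in Lemma 3.1 is small unless $S$ itself has negative curvature.

**LEMMA 3.2.** *Assume (1), and let $\Xi\neq0$ and $S=S(\Xi)$. Then $\langle N^{1/2}\Xi,S\rangle\le|\Xi|^2$. If $Q(S)\ge-\theta|S|_N^2$, then $\langle N^{1/2}\Xi,S\rangle\le|\Xi|^2/(2-\theta)$.*

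*Proof.* By (3),

$$
Q(S)+2|S|_N^2=\langle N^{1/2}\Xi,S\rangle\le|\Xi|\,|S|_N .
$$

The left side is at least $|S|_N^2$ by (1), so $|S|_N\le|\Xi|$. Under the additional hypothesis it is at least $(2-\theta)|S|_N^2$, so $|S|_N\le|\Xi|/(2-\theta)$. Insert these bounds on the right. □

## 4. The algorithms

### 4.1. One stage

A stage either finds negative curvature or produces a diagonal matrix that can replace most of the current certificate.

**ALGORITHM 4.1 (STAGE).** Let $(H,N,\sigma)$ and $\delta'\in(0,1)$ be given. Put $T=\lceil\theta^{-2}\log(n/\delta')\rceil$ and $\bar D_0=0$.

For $t=0,\dots,T-1$:

1. Draw a new standard Gaussian $Z\in\mathbb R^{n\times m}$. Let $Y_t=\exp(\frac{\theta t}2G(\bar D_t))$ and $S_t=S(Y_tZ)$. Compute an approximation $\tilde S\ne0$ with
$$
\max_i|r_i(\tilde S)-r_i(S_t)|\le\frac\theta{qn},\qquad|Q(\tilde S)-Q(S_t)|\le\theta|S_t|_N^2 . \tag{5}
$$
2. If $Q(\tilde S)\le0$, STOP with result $\tilde S$.
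3. Set
$$
D_{t+1}=\sigma(1+\theta)\operatorname{diag}\Big(\big(r_i(\tilde S)+\tfrac\theta{qn}\big)^{q-2}\Big),\qquad\bar D_{t+1}=\frac{t\bar D_t+D_{t+1}}{t+1}.
$$

If no STOP occurs, return $D=\bar D_T$.

The matrices $G$ and $Y_t$ are never formed. Step 1 uses a preset number of inner iterations, which guarantees (5) whenever (1) holds; see § 9.1.

### 4.2. Negative curvature

Let $L\ge\|H\|_{p,p'}$, $0<\varepsilon\le L$, and $\eta,\delta\in(0,1)$. For $p<\infty$ take $q=p$ and $\theta=\eta/40$. For $p=\infty$ take $q=\max\{2,\log n\}$ and $\theta=1/40$. In the latter case $\|s\|_\infty\le\|s\|_q\le e\|s\|_\infty$. Thus, in both cases,

$$
\|H\|_{q,q'}\le L,\qquad\|N\|_{p,p'}\le e^2\|N\|_{q,q'} . \tag{6}
$$

Every stage below uses $\delta'=\delta/(2J)$, where

$$
J=2\lceil\log(2n)\rceil+\lceil\theta^{-1}\log(6e^2L/\varepsilon)\rceil
$$

bounds the number of stages.

**ALGORITHM 4.2 (NEGATIVE CURVATURE).**

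1. Set $W=LI$. Repeat $\lceil\log(2n)\rceil$ times: run stages on $(H,W,2L)$ and $(-H,W,2L)$, with results $D^+$ and $D^-$, and replace $W$ by $D^++D^-+8\theta W$.
2. Set $N=W$ and $\nu=6L$. While $\nu>e^{-2}\varepsilon$, run a stage on $(H,N,\sigma)$ with $\sigma=(1-12\theta)\nu$. If it stops with a matrix $S$, go to Step 3. If it returns $D$, update
$$
N\leftarrow D+8\theta N+\frac{\theta\nu}{6L}W,\qquad\nu\leftarrow(1-\theta)\nu .
$$
If the loop ends without a stop, return $N$ and $s=0$.
3. Normalize $\|S\|_q=1$ and put $\alpha=2\sqrt{\log(180L/\sigma)}$. Draw $\lceil(12m^2\theta^{-2}+60\alpha^2)\log(2/\delta)\rceil$ independent standard Gaussian vectors $\zeta\in\mathbb R^m$. The candidates are the vectors $S\zeta$, with entries clipped to $[-\alpha,\alpha]$ if $p=\infty$. Return $N$ and the candidate $s$ that minimizes $\langle s,Hs\rangle/\|s\|_p^2$, normalized in $\ell^p$.

### 4.3. A first-order trial step

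Let $u\in\mathcal B$, and let $B$ be as in (A2). Then $\|B\|_{\infty,1}\le2\Lambda$ and $\|PKP\|_{\infty,1}\le3\Lambda$. Apply Step 1 of Algorithm 4.2, with $p=\infty$ and $\varepsilon=L=3\Lambda$, to the matrix $(\langle\chi_{C_i},K\chi_{C_j}\rangle)$. From its result $W$ form the weight

$$
w=c+\sum_i\frac{W_{ii}}{\mu(C_i)}\chi_{C_i}.
$$

Consider the model

$$
\psi(y)=\langle y-u,g(u)\rangle+\tfrac12\langle y-u,B(y-u)\rangle .
$$

Let $\Pi$ be the pointwise projection onto $[0,1]$. Put $\tau=l^{-3}$ and $\xi_0=z_0=u$. For $t=1,\dots,l$ compute

$$
\begin{aligned}
h_t&=\nabla\psi\big(\xi_{t-1}+\tfrac\tau2(z_{t-1}-\xi_{t-1})\big),& v_t&=\Pi\big(z_{t-1}-h_t/(\tau w)\big),\\
y_t&=\xi_{t-1}+\tfrac\tau2(v_t-\xi_{t-1}),& z_t&=\Pi\big(z_{t-1}-\nabla\psi(y_t)/(\tau w)\big),\\
\xi_t&=\xi_{t-1}+\tau(v_t-\xi_{t-1}).
\end{aligned}\tag{7}
$$

The results are the trial point $\xi_l$ and the average $\bar y=\frac1l\sum_ty_t$.

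### 4.4. Formulation of the trust-region algorithm

**ALGORITHM 4.3 (TRUST-REGION METHOD).** Choose $u_0\in\mathcal B$ and $\delta\in(0,1)$. For $k=0,1,\dots$, use the failure probability $\delta/(4(k+1)^2)$ in each of Steps 1 and 2.

1. At $u=u_k$ compute $\xi_l$ and $\bar y$ as in § 4.3.
2. Let $E_i=C_i\cap I_{2\Delta}(u_k)$. Apply Algorithm 4.2 to $H=(\langle\chi_{E_i},B\chi_{E_j}\rangle)$ with $p=\infty$, $L=2\Lambda$, and $\varepsilon=\Lambda\Delta$. From its result form $h=\pm\sum_is_i\chi_{E_i}$, choosing the sign so that $\langle h,g(u_k)\rangle\le0$.
3. If $\xi_l$ or $u_k+\Delta h$ lowers $f$ by at least $\Lambda\Delta^3/2$, take such a point as $u_{k+1}$. Otherwise STOP with result $\bar y$.

Both trial points are feasible and lie within $L^\infty$ distance $\Delta$ of $u_k$. If $u_0$ is in the $L^\infty$ interior of $\mathcal B$, so are all iterates.

## 5. Estimates for one stage

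**LEMMA 5.1.** *Assume (1). Any diagonal matrix $D$ returned by Algorithm 4.1 satisfies $\|D\|_{q,q'}\le e^{2\theta}\sigma$. With probability at least $1-\delta'$, the algorithm either stops in Step 2 or returns $D$ with*

$$
H+D+8\theta N\succeq0 .
$$

*Proof.* Since $\|r(\tilde S)\|_q=1$, Hölder's inequality gives

$$
\|D_t\|_{q,q'}\le\sigma(1+\theta)(1+\theta/q)^{q-2}\le e^{2\theta}\sigma .
$$

The mean of the $D_t$ obeys the same bound.

Put $\Phi_t=\operatorname{tr}Y_t^2$ if no stop has occurred before round $t$, and $\Phi_t=0$ otherwise. Then $\Phi_0=n$. Condition on the history before round $t$, and suppose that the algorithm is still running. Let $\mathcal E$ be the event $Q(S_t)<-\theta|S_t|_N^2$, and let $\pi$ be its conditional probability. By (5), the algorithm stops on $\mathcal E$.

If it does not stop, then $D_{t+1}\succeq D(S_t)$, again by (5). Write $G_+=G(D(S_t))$. Convexity and monotonicity of $G$ give

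$$
(t+1)G(\bar D_{t+1})\preceq tG(\bar D_t)+G_+ .
$$

Put $a=e^\theta-1$. Since $0\preceq G_+\preceq I$, we have $e^{\theta G_+}\preceq I+aG_+$. The function $\operatorname{tr}\exp$ is monotone, and $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$ by the Golden–Thompson inequality [3]. Hence, whether or not the algorithm stops,

$$
\Phi_{t+1}\le(1-\chi_{\mathcal E})\Phi_t+a\operatorname{tr}(Y_t^2G_+).
$$

The Gaussian matrix $\Xi=Y_tZ$ satisfies $\mathbb E|\Xi|^2=m\Phi_t$ and $\mathbb E|\Xi|^4\le3(m\Phi_t)^2$. Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality show that

$$
\mathbb E\operatorname{tr}(Y_t^2G_+)\le\frac1m\,\mathbb E\Big[\Big(\frac1{2-\theta}+\frac{\chi_{\mathcal E}}2\Big)|\Xi|^2\Big]\le\Big(\frac1{2-\theta}+\frac{\sqrt{3\pi}}2\Big)\Phi_t .
$$

Now $-\pi+\frac a2\sqrt{3\pi}\le\frac3{16}a^2$. As $\theta\le1/40$, we obtain

$$
\mathbb E\,\Phi_{t+1}\le\Big(1+\frac a{2-\theta}+\frac{3a^2}{16}\Big)\Phi_t\le\Big(1+\frac\theta2+\theta^2\Big)\Phi_t .
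$$

Unconditionally, therefore, $\mathbb E\,\Phi_T\le n\exp(T(\theta/2+\theta^2))$. If the algorithm returns $D$ and $G(D)$ has an eigenvalue above $\frac12+2\theta$, then $\Phi_T>\exp(T(\theta/2+2\theta^2))$. By Markov's inequality this has probability at most $ne^{-T\theta^2}\le\delta'$.

Finally, $G(D)\preceq(\frac12+2\theta)I$ implies

$$
H+2N+D\succeq\frac2{1+4\theta}N\succeq(2-8\theta)N. \qquad\square
$$

**LEMMA 5.2.** *Assume (1), and let $\omega\ge2$ satisfy $\sigma/\omega\le N_{ii}\le\sigma\omega$ for all $i$. Then Algorithm 4.1 can be carried out with*

$$
\sqrt\kappa\ \operatorname{poly}\big(q,\theta^{-1},\log(n\kappa\omega/\delta')\big)
$$

*products with $H$.*

*Proof.* See § 9.1. □

## 6. Computation of negative curvature

We use Krivine's form of Grothendieck's inequality [17, Thm. 1.f.14]. For the lattices $\ell^q$ and $\ell^{q'}$ it states that $\|HS\|_{q'}\le K_G\|H\|_{q,q'}\|S\|_q$, where $K_G<2$ is an absolute constant. Together with (6) and Hölder's inequality, it gives

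$$
|\langle S,HS\rangle|<2L\|S\|_q^2\qquad(S\ne0). \tag{8}
$$

Call a stage *correct* if the alternative in Lemma 5.1 holds for it.

**LEMMA 6.1.** *With probability at least $1-\delta/2$, all stages of Algorithm 4.2 are correct. In that case Step 1 produces $W\succ0$ with*

$$
-W\preceq H\preceq W,\qquad\|W\|_{q,q'}\le6L, \tag{9}
$$

*and throughout Step 2*

$$
-N\preceq H\preceq\frac{6L}{\theta\nu}N,\qquad\|N\|_{q,q'}\le\nu . \tag{10}
$$

*Proof.* We argue by induction, assuming that all previous stages were correct.

Initially $-LI\preceq H\preceq LI$, because $\|s\|_q\le|s|$. By (8), no stage of Step 1 stops. Lemma 5.1, applied to $\pm H$ with $\kappa=1$, shows that the update preserves $-W\preceq H\preceq W$. The new norm is at most

$$
4e^{2\theta}L+8\theta\|W\|_{q,q'}\le4.3L+\tfrac15\|W\|_{q,q'} .
$$

The initial norm is at most $nL$. After $\lceil\log(2n)\rceil$ repetitions the norm is at most $5.4L+L/2$, which proves (9).

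Thus (10) holds at the start of Step 2. By Lemma 5.1 the updated $N$ is a certificate. It dominates $\frac{\theta\nu}{6L}W$, which gives the upper bound on $H$. Its norm is at most

$$
\big(e^{2\theta}(1-12\theta)+8\theta+\theta\big)\nu\le(1-\theta)\nu .
$$

So (1) holds at each stage that is preceded only by correct ones. A union bound over at most $J$ stages completes the proof. □

We can now prove the main result.

**THEOREM 6.2.** *Let $2\le p\le\infty$, and let $H\in\mathbb R^{n\times n}$ be symmetric with $\|H\|_{p,p'}\le L$. Let $0<\varepsilon\le L$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 4.2 returns a certificate $N$ and a vector $s$ with $\|s\|_p\le1$ such that*

$$
\|N\|_{p,p'}\le\varepsilon\qquad\text{or}\qquad-\langle s,Hs\rangle\ge\beta\|N\|_{p,p'}\ge\beta\lambda_p(H).
$$

*Here*

$$
\beta=\frac{1-\eta}{\gamma_p^2}\quad(p<\infty),\qquad\beta=\frac{c_0}{\log(2L/\varepsilon)}\quad(p=\infty),
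$$

*with an absolute constant $c_0>0$. The number of products with $H$ is at most*

$$
\sqrt{L/\varepsilon}\ \operatorname{poly}\Big(p,\ \eta^{-1},\ \log\frac{2nL}{\varepsilon\delta}\Big).
$$

*For $p=\infty$ the first two arguments are omitted.*

*Proof.* Suppose that all stages are correct. Then $N$ is a certificate by (10). If the loop in Step 2 ends without a stop, (6) gives $\|N\|_{p,p'}\le\varepsilon$. Otherwise Step 3 starts with

$$
\|S\|_q=1,\qquad\langle S,HS\rangle\le-\sigma,\qquad\sigma=(1-12\theta)\nu\ge\nu/2 .
$$

*The case $p<\infty$.* A candidate $s=S\zeta$ satisfies $\mathbb E\langle s,Hs\rangle=\langle S,HS\rangle$ and

$$
\mathbb E\|s\|_p^2\le(\mathbb E\|s\|_p^p)^{2/p}=\gamma_p^2 .
$$

Hence $X=\langle s,Hs\rangle+(1-\theta)\sigma\gamma_p^{-2}\|s\|_p^2$ has mean at most $-\theta\sigma$. By (10), $X\ge-\nu\|s\|_p^2\ge-\nu|\zeta|^2$. The Cauchy–Schwarz inequality gives

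$$
\theta\sigma\le\sqrt3\,m\nu\,\mathbb P(X<0)^{1/2},
$$

so $\mathbb P(X<0)\ge\theta^2/(12m^2)$. On this event,

$$
-\frac{\langle s,Hs\rangle}{\|s\|_p^2}\ge\frac{(1-13\theta)\nu}{\gamma_p^2}\ge\beta\|N\|_{p,p'} .
$$

*The case $p=\infty$.* Each entry of $S\zeta$ is a centered Gaussian of variance at most one. The clipped vector $s$ therefore satisfies $\mathbb E(S\zeta-s)_i^2\le e^{-\alpha^2/2}$. By (6) and (9), $\operatorname{tr}W\le45L$ and $|\langle v,Hv'\rangle|\le|v|_W|v'|_W$. It follows that

$$
\big|\mathbb E\langle s,Hs\rangle-\langle S,HS\rangle\big|\le\mathbb E\big(|S\zeta-s|_W\,|S\zeta+s|_W\big)\le2e^{-\alpha^2/4}\operatorname{tr}W\le\sigma/2 .
$$

Thus $X=\langle s,Hs\rangle+\sigma/4$ has mean at most $-\sigma/4$. Also $X\ge-\alpha^2\operatorname{tr}N\ge-e^2\nu\alpha^2$. Consequently $\mathbb P(X<0)\ge1/(60\alpha^2)$. On this event,

$$
-\frac{\langle s,Hs\rangle}{\|s\|_\infty^2}\ge\frac\sigma{4\alpha^2}\ge\frac{\operatorname{tr}N}{8e^2\alpha^2}.
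$$

Since $\sigma\ge\varepsilon/(2e^2)$, we have $\alpha^2=O(\log(2L/\varepsilon))$, as required.

In both cases, the probability that no candidate has $X<0$ is at most $\delta/2$. Together with Lemma 6.1 this proves the first assertion.

It remains to count products. Every stage can use $\kappa=6e^2L/(\theta\varepsilon)$. The diagonal entries of $W$ and $N$ always lie between $(8\theta)^JL$ and $6nL$, and $\sigma$ lies between $\varepsilon/(2e^2)$ and $6L$. Hence $\log\omega$ in Lemma 5.2 is polynomially bounded in the stated parameters. There are at most $J$ stages, and each candidate costs one further product. □

The theorem yields a fraction of the optimal decrease on an $L^p$ ball, with a fraction that does not depend on the mesh.

**COROLLARY 6.3.** *Let $\varphi(s)=\langle b,s\rangle+\frac12\langle s,Hs\rangle$ and $\varphi^o=\min_{\|s\|_p\le1}\varphi(s)$. Suppose that $L\ge\|H\|_{p,p'}+2\|b\|_{p'}$ and $\varphi^o<-\varepsilon$. With the cost and probability of Theorem 6.2, one finds $s$ with $\|s\|_p\le1$ and $\varphi(s)\le\frac\beta2\varphi^o$.*

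*Proof.* Apply the theorem to

$$
\hat H=\begin{pmatrix}H&b\\ b^T&0\end{pmatrix}.
$$

If $s^o$ minimizes $\varphi$, the vector $(s^o,1)$ shows that $\lambda_p(\hat H)\ge|\varphi^o|>\varepsilon$. The result $(s,t)$ therefore satisfies $\langle s,Hs\rangle+2t\langle b,s\rangle\le\beta\varphi^o$. Since $|t|\le1$, one of $\pm s$ has the required property. □

For fixed $2<p<\infty$, it is NP-hard to approximate $\lambda_p$ within any constant factor smaller than $\gamma_p^2$ [11]. For $p=\infty$, a logarithmic loss in $L/\varepsilon$ is unavoidable in polynomial time under the Unique Games Conjecture [13]. The number of products is nearly optimal without any complexity hypothesis.

**THEOREM 6.4.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $p\in[2,\infty]$ and every sufficiently large $n$, there are $L$ and $\varepsilon$ with $L/\varepsilon\le c_1n^2\log n$ for which the task below requires at least $c_2n$ products: given a symmetric $H\in\mathbb R^{n\times n}$ with $\|H\|_{p,p'}\le L$ and $\lambda_p(H)>\varepsilon$, find with probability at least $2/3$ a vector $s$ with $\langle s,Hs\rangle<0$.*

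*Proof.* See § 9.2. □

**REMARK 6.5.** Randomization is necessary. Answer the first $n-2$ queries of a deterministic method by zero, and choose $v\ne0$ orthogonal to these queries and to its output. Then $H=-vv^T$ is consistent with the answers and has $\lambda_p(H)=\|H\|_{p,p'}$. The output has curvature zero.

## 7. Convergence to second-order optimal points

By (A1) and (A2), the model of § 4.3 satisfies

$$
|f(y)-f(u)-\psi(y)|\le\tfrac23\Lambda\Delta^3,\qquad\|g(y)-\nabla\psi(y)\|_1\le\tfrac32\Lambda\Delta^2 \tag{11}
$$

for all $y\in\mathcal B$ with $\|y-u\|_\infty\le\Delta$.

Suppose the stages that compute $w$ are correct. Then (6), (9), and Jensen's inequality on each cell give $|\langle v,Bv\rangle|\le\int wv^2$ and $\|w\|_1\le\Lambda+45\cdot3\Lambda$. By polarization,

$$
|\langle v,Bv'\rangle|\le\frac12\int w\,(v^2+v'^2),\qquad\|w\|_1\le136\Lambda . \tag{12}
$$

**LEMMA 7.1.** *Let (A1), (A2), and (12) hold. If $\operatorname{gap}(\bar y)>74\Lambda\Delta^2$, then $f(\xi_l)\le f(u)-\Lambda\Delta^3$.*

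*Proof.* Put $g_t=\nabla\psi(y_t)$ and let $v\in\mathcal B$. The two projections in (7) give, pointwise,

$$
h_t(v_t-z_t)\le\tau w(v_t-z_{t-1})(z_t-v_t),\qquad g_t(z_t-v)\le\tau w(z_t-z_{t-1})(v-z_t).
$$

Adding these inequalities and completing squares, we find

$$
g_t(v_t-v)\le(g_t-h_t)(v_t-z_t)+\frac{\tau w}2\Big[(v-z_{t-1})^2-(v-z_t)^2-(v_t-z_{t-1})^2-(v_t-z_t)^2\Big].
$$

Here $g_t-h_t=\frac\tau2B(v_t-z_{t-1})$. After integration, (12) shows that the last two squares absorb the first term on the right. Summation yields

$$
\sum_t\langle v_t-v,g_t\rangle\le68\Lambda\tau . \tag{13}
$$

The points $\xi_t$ and $y_t$ lie on a polygon that starts at $u$ and has $L^\infty$ length at most $l\tau=\Delta$. Choose $v$ to attain $\operatorname{gap}(\bar y)$. Since $\nabla\psi$ is affine, (11) gives

$$
\begin{aligned}
\frac1l\sum_t\langle y_t-v,g_t\rangle&=\langle\bar y-v,\nabla\psi(\bar y)\rangle+\frac1l\sum_t\langle y_t-\bar y,B(y_t-\bar y)\rangle\\
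&\ge\operatorname{gap}(\bar y)-\tfrac72\Lambda\Delta^2 .
\end{aligned}\tag{14}
$$

The point $y_t$ is the midpoint of $\xi_{t-1}$ and $\xi_t$, and $\psi$ is quadratic. Therefore

$$
(1-\tfrac\tau2)\big(\psi(\xi_t)-\psi(\xi_{t-1})\big)=\tau\langle v_t-y_t,g_t\rangle .
$$

Sum over $t$ and use (13), (14), and $\tau^2=\Delta^3$. This gives

$$
(1-\tfrac\tau2)\psi(\xi_l)\le72\Lambda\Delta^3-\Delta\operatorname{gap}(\bar y)\le-2\Lambda\Delta^3 .
$$

The assertion follows from (11). □

**THEOREM 7.2.** *Let (A1) and (A2) hold. Algorithm 4.3 stops after at most*

$$
k_*=1+\frac{2\,(f(u_0)-\inf_{\mathcal B}f)}{\Lambda\Delta^3}
$$

*iterations. Each iteration uses one gradient, at most three function values, and*

$$
\Delta^{-1/2}\operatorname{poly}\Big(\log\frac{nk_*}{\Delta\delta}\Big)
$$

*products with $B$. With probability at least $1-\delta$, the result satisfies*

$$
\operatorname{gap}(\bar y)\le74\Lambda\Delta^2,\qquad\operatorname{curv}_{3\Delta}(\bar y)\le c_3\Lambda\Delta\log(1/\Delta), \tag{15}
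$$

*where $c_3$ is an absolute constant.*

*Proof.* By (A1), $f$ is bounded on $\mathcal B$, so the acceptance test gives the iteration bound. A product with either of the two matrices in Steps 1 and 2 costs one product with $B$. The recursion (7) costs $2l=2\Delta^{-1/2}$ products. The cost bound now follows from Theorem 6.2.

The failure probabilities sum to less than $\delta$. Suppose that no failure occurs, and consider the last iteration. Lemma 7.1 gives the bound on the gap.

If $\langle h,Bh\rangle\le-3\Lambda\Delta$, then (11) shows that $u_k+\Delta h$ lowers $f$ by at least $\frac56\Lambda\Delta^3$. The algorithm would then not have stopped. Hence $-\langle s,Hs\rangle<3\Lambda\Delta$, and Theorem 6.2 gives

$$
\lambda_\infty(H)\le\operatorname{tr}N\le\max\{1,\ 3c_0^{-1}\log(4/\Delta)\}\,\Lambda\Delta .
$$

Let $\|v\|_\infty\le1$ and $v=0$ outside $I_{3\Delta}(\bar y)$. Since $\|\bar y-u_k\|_\infty\le\Delta$, the function $v$ vanishes outside $I_{2\Delta}(u_k)$. Let $v'$ be obtained by averaging $v$ over each $E_i$ of positive measure. Then $Pv'=Pv$. Since $c\ge0$ is cellwise constant, also $\int cv'^2\le\int cv^2$. Consequently

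$$
\langle v,Bv\rangle\ge\langle v',Bv'\rangle\ge-\lambda_\infty(H).
$$

Finally, $\|\nabla^2f(\bar y)-B\|_{\infty,1}\le2\Lambda\Delta$, which proves (15). □

With $\varepsilon=\Lambda\Delta^2$, the total number of products is, up to logarithmic factors,

$$
(f(u_0)-\inf_{\mathcal B}f)\,\Lambda^{3/4}\varepsilon^{-7/4}+(\Lambda/\varepsilon)^{1/4}.
$$

**REMARK 7.3.** The theorem needs no accumulation point. When one exists, the conclusion of [25, Thm. 7.3] is recovered. Let $f$ also satisfy assumptions (A1) and (A4) of [25] for some $p$. Suppose that $\bar y_j$ satisfies (15) with $\Delta_j\to0$ and that $\bar y_j\to\bar u$ in $L^p$. Then $\operatorname{gap}(\bar u)=0$ by continuity.

If $v\in L^\infty$ is supported in $I_\rho(\bar u)$ for some $\rho>0$, its restrictions to $I_{3\Delta_j}(\bar y_j)$ converge to $v$ in $L^p$. Hence $\langle v,\nabla^2f(\bar u)v\rangle\ge0$. The approximation in the proof of [25, Thm. 3.3] extends this inequality to (O3).

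## 8. Conclusions and future work

In terms of matrix–vector products, approximate negative curvature in $L^p$ costs the same as in Hilbert space, up to logarithms. For finite $p$ this remains true arbitrarily close to the best approximation ratio that polynomial time allows. For problem (P) it gives an implementable method with quantitative second-order guarantees under smoothness in $L^\infty$ alone, provided that (A2) holds, as it does on every mesh.

We have not optimized the logarithmic factors or the constants, and we make no claim about practical performance. The curvature guarantee concerns the inactive set, as does (O3), and not the full critical cone. The proof of Lemma 3.1 uses little about the norm beyond a bound on the second derivative of its square. This suggests extensions to Sobolev and Schatten norms.

## 9. Appendix

### 9.1. Proof of Lemma 5.2

Fix a round, and write $\Xi=Y_tZ$ and $S=S(\Xi)$. For all $U\in\mathbb R^{n\times m}$,

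$$
(n\omega)^{-1}|U|_N^2\le\sigma\|U\|_q^2\le\omega|U|_N^2 .
$$

If $|\tilde S-S|_N\le e_0|S|_N$ with $e_0<1$, it follows that $\tilde S\ne0$ and

$$
|r_i(\tilde S)-r_i(S)|\le2\sqrt n\,\omega e_0,\qquad|Q(\tilde S)-Q(S)|\le3(\kappa+\omega)e_0|S|_N^2 .
$$

By (3), $|\Xi|\le(\kappa+\omega+2)|S|_N$. Hence (5) holds as soon as

$$
|\tilde S-S|_N\le\varrho|\Xi|,\qquad\varrho=\frac\theta{3qn^2(\kappa+\omega+2)^2}.
$$

We first approximate $\Xi$. We have

$$
N+\bar D_t\preceq A+\bar D_t\preceq(\kappa+2)(N+\bar D_t).
$$

Use Chebyshev iteration with the diagonal preconditioner $N+\bar D_t$. With $O(\sqrt\kappa\,(T+\log(1/\varrho)))$ products it applies a matrix $\tilde G$ satisfying $\|\tilde G-G(\bar D_t)\|_{2,2}\le\varrho e^{-3T}/4$.

Since $\theta t/2\le T$, the matrix $\exp(\frac{\theta t}2\tilde G)$ is within $\varrho/4$ of $Y_t$. Its Taylor polynomial of degree $O(T+\log(1/\varrho))$ is within $\varrho/2$ of $Y_t$. As $Y_t\succeq I$, we obtain $\tilde\Xi$ with

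$$
|\tilde\Xi-\Xi|\le\tfrac\varrho2|Z|\le\tfrac\varrho2|\Xi| .
$$

By Lipschitz continuity, $|S(\tilde\Xi)-S|_N\le\frac\varrho2|\Xi|$.

Next we solve (2) with $\tilde\Xi$ in place of $\Xi$. In the norm $|\cdot|_N$, the quadratic part has curvature between $1$ and $\kappa+2$, and the minimizer has norm at most $|\tilde\Xi|$. Started at zero, the accelerated proximal gradient method [20] reaches distance $\frac\varrho2|\Xi|$ from the minimizer in $O(\sqrt\kappa\log(\kappa/\varrho))$ iterations. Each iteration uses $O(m)$ products.

The proximal map of $\|\cdot\|_q^2$ does not involve $H$. It rescales rows. Once the norm of the result is fixed, each factor solves a monotone scalar equation, and one further scalar equation determines that norm.

Multiplying by the $T$ rounds proves the lemma. □

### 9.2. Proof of Theorem 6.4

We follow the Wishart method of [4]. Let $X$ be an $n\times r$ standard Gaussian matrix, where $r\in\{n-1,n\}$, and put

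$$
H_r=XX^T-\frac{c_4}nI .
$$

For $r=n$, the probability that the least singular value of $X$ is below $t/\sqrt n$ is $O(t)$ [9]. We fix $c_4>0$ so small that $H_n\succeq0$ with probability at least $0.99$.

For $r=n-1$, the kernel of $XX^T$ contains a unit vector $z$ that is uniformly distributed on the sphere. For large $n$, with probability at least $0.98$,

$$
\|H_{n-1}\|_{2,2}\le10n,\qquad\|z\|_\infty^2\le\frac{10\log n}n .
$$

On this event $\|H_{n-1}\|_{p,p'}\le L$ and $\lambda_p(H_{n-1})\ge2\varepsilon$, where

$$
L=10n^{2-2/p},\qquad\varepsilon=\frac{c_4n^{-2/p}}{20\log n}.
$$

Suppose that an algorithm solves the task with $k-1$ products, where $k\le n/2$. One more product tests whether its output has negative curvature. This test succeeds with probability above $0.6$ for $r=n-1$, and with probability at most $0.01$ for $r=n$.

We may assume that the queries are orthonormal. In an orthonormal basis that begins with the first query,

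$$
XX^T=\begin{pmatrix}a&\sqrt a\,b^T\\ \sqrt a\,b&bb^T+\tilde X\tilde X^T\end{pmatrix}.
$$

Here $a$ is chi-square with $r$ degrees of freedom, $b$ is a standard Gaussian vector, and $\tilde X$ is an $(n-1)\times(r-1)$ standard Gaussian matrix. The three are independent.

The first answer determines $(a,b)$, and later queries amount to queries to $\tilde X\tilde X^T$. By induction, the transcript is a function, the same for both values of $r$, of the following independent data:

- the algorithm's own randomness;
- Gaussian vectors whose law does not depend on $r$;
- chi-square variables with $r,r-1,\dots,r-k+1$ degrees of freedom.

The Hellinger affinity of the chi-square laws with $j$ and $j+1$ degrees of freedom is

$$
\frac{\Gamma(j/2+1/4)}{\sqrt{\Gamma(j/2)\,\Gamma(j/2+1/2)}}=1-O(1/j).
$$

The two laws of the transcript therefore have total variation distance $O(\sqrt{k/n})$. The test shows that this distance exceeds $1/2$. Hence $k-1\ge c_2n$ for large $n$. □
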